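\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tn}[2]{\|#1\|_{(#2)}}

\begin{document}
\title{Equivalence of Fixed and Random Design for Convex Models with Application to the Minimum Description Length Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gap between fixed and random design in supervised learning is studied. Barron and Cover's theory (BC theory) bounds the in-sample error of a minimum description length estimator by its redundancy, but it bounds the generalization error only if the code ignores the covariates. It is shown here that this gap can be closed for every convex regression model. For any covariate distribution, the empirical and population truncated squared errors agree uniformly over the model, up to a factor $1+\eta$ and an additive term of the order of the fixed design minimax risk. The bound has exponential tails and no logarithmic factor. It needs no boundedness, moment or small-ball condition. Two consequences are derived. First, the risk and regret bounds of BC theory hold in random design with leading constant $1+\eta$ and this additive term, however the code depends on the covariates. Second, the distribution-free minimax Hellinger risk of every convex model equals its worst fixed design minimax Hellinger risk, up to absolute constants and $O(1/n)$. The main tool is a covering theorem for coordinatewise clipped convex sets, which is proved by a coding argument.
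\end{abstract}

\section{Introduction}
A regression method can be evaluated at the observed covariates (fixed design) or at a new covariate (random design). The first problem is well understood. Barron and Cover's theory (BC theory) \cite{BC,BHLL,CB} bounds the error of a minimum description length (MDL) estimator by the redundancy of its code. The minimax risk of a convex model is determined by its local entropy \cite{Birge,YB,Neykov}. Supervised learning, however, asks for the second kind of evaluation. Kawakita and Takeuchi \cite{KT} pointed out that BC theory reaches it only when the code does not depend on the covariates. They relaxed this restriction by a typical set, and obtained bounds for lasso with Gaussian features. Their work raises a general question. Which fixed design guarantees survive in random design if nothing is assumed about the covariate distribution?

The known answers need an assumption or lose a logarithm. Local Rademacher theory \cite{BBM} needs bounded functions. Mendelson \cite{Men} replaced boundedness by a small-ball condition. A lower isometry bound is an assumption in the unbounded case of \cite{LRS}, and it is a remainder term in \cite{KPR}. The exact minimax rates of \cite{PN} concern bounded classes and a known covariate distribution. Arbitrary distributions are allowed in \cite[Ch.~11]{GKKW}, \cite{BBS,RST,BFR}, where the general bounds carry logarithmic factors. For truncated linear least squares, the logarithm was removed in expectation in \cite{MVZ}. On the MDL side, the extension of BC theory in \cite{GM} uses a complexity defined through the true distribution, and its relation to entropy is established for bounded losses.

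In this paper, we answer the question for all convex models. We prove that the empirical and population squared errors, truncated at the noise level, are nearly equal for all members of the model at once. The remainder is at most a constant times the expected fixed design minimax risk. Since the statement is uniform, it applies to every estimator with values in the model. Since the remainder is of minimax order, it does not change the worst-case fixed design rate of any of them. A remainder given by Gaussian or Rademacher complexity would not have this property. Those complexities bound the risk of least squares, which can exceed the minimax risk by a power of $n$; see \cite{Wang} for Lipschitz and convex regression. The truncated error is equivalent to the squared Hellinger distance, so it is the kind of loss that BC theory controls. Neither truncation nor convexity can be dropped. To our knowledge, the comparison theorem and the resulting equivalence of minimax risks are new.

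Section \ref{setting} fixes the setting, and Section \ref{bc} recalls BC theory. The results are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{examples} gives counterexamples, and Section \ref{conclusion} concludes.

\section{MDL Estimator in Supervised Learning}\label{setting}
Let $x_1,\dots,x_n$ be independent with a common distribution $q_*$ on a space $\mathcal X$. Let $y_i=f_*(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of $x^n$. A model $\F$ is a nonempty set of real functions on $\mathcal X$. It need not contain $f_*$. It is \emph{convex} if it is a convex set of functions. Linear spaces, norm balls and most shape constraints are examples. We write $p_f(y|x)=N(y|f(x),\sigma^2)$ and $p_*=p_{f_*}$.

A two-stage code consists of a countable set $\tilde\F(x^n)\subset\F$ and a description length $L(f|x^n)$ on it. The MDL estimator $\hat f$ minimizes $-\log p_f(y^n|x^n)+L(f|x^n)$ over $\tilde\F(x^n)$. A penalized likelihood estimator minimizes the same expression over $\F$. In both cases, the regret is
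\[
\Reg:=\log\frac{p_*(y^n|x^n)}{p_{\hat f}(y^n|x^n)}+L(\hat f|x^n),
\]
and $\E\,\Reg$ is the redundancy. For $\tau>0$, the population and empirical truncated errors are
\[
\Delta_\tau(f):=\E_{q_*}\min\Bigl\{\frac{(f-f_*)^2(x)}{\tau^2},1\Bigr\},\qquad
\hat\Delta_\tau(f):=\frac1n\sum_{i=1}^n\min\Bigl\{\frac{(f-f_*)^2(x_i)}{\tau^2},1\Bigr\}.
\]
The squared Hellinger distance between $p_f$ and $p_*$ lies between $\Delta_\sigma(f)/5$ and $2\Delta_\sigma(f)$, because
\begin{equation}\label{hell}
\tfrac15\min\{u^2,1\}\le 2(1-e^{-u^2/8})\le2\min\{u^2,1\}.
\end{equation}

We write $[u]:=\max\{-1,\min\{u,1\}\}$, and apply this clipping to vectors coordinatewise. The Euclidean norm is $\|v\|$, and
\[
\tn{v}{a}^2:=\sum_i\min\{v_i^2,a^2\}.
\]
The function $\tn{\cdot}{a}$ satisfies the triangle inequality. For a set $T$ of coordinates, $v_T$ and $K_T$ are the projections of a vector $v$ and a set $K$. The letters $c,C$ denote positive absolute constants that may change from line to line. Estimators may be randomized. We adopt the usual convention that the suprema, minimax risks and selections below are measurable functions of the design. This is automatic for countable $\mathcal X$.

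\section{Barron and Cover's Theory}\label{bc}
For $\lambda\in(0,1)$, the R\'enyi divergence at a fixed design is
\[
d^n_\lambda(f|x^n)=\frac{\lambda}{2\sigma^2}\sum_{i=1}^n(f-f_*)^2(x_i).
\]
Let $\beta\in(0,1)$ and $\lambda\le1-\beta$. Suppose that $\sum_{f\in\tilde\F(x^n)}e^{-\beta L(f|x^n)}\le1$. Bounding one term by the sum over $\tilde\F(x^n)$ gives the basic inequality of BC theory,
\begin{equation}\label{basic}
\E\bigl[\exp\{\beta(d^n_\lambda(\hat f|x^n)-\Reg)\}\,\big|\,x^n\bigr]\le1 .
\end{equation}
It also holds without quantization for the penalties called risk valid in \cite{BHLL,CB}. In (\ref{basic}), the code may depend on $x^n$ in any way.

In random design, we use the loss
\[
a_\lambda(f):=\frac1{1-\lambda}\Bigl(1-\E_{q_*p_*}\Bigl(\frac{p_f}{p_*}\Bigr)^{1-\lambda}\Bigr).
\]
This is $\lambda$ times the $\alpha$-divergence of \cite{KT} with $\alpha=1-2\lambda$. The random design R\'enyi divergence $d_\lambda$ satisfies $a_\lambda\le d_\lambda\le a_\lambda/(1-(1-\lambda)a_\lambda)$, so the two losses agree to first order. The proof of (\ref{basic}) extends to them under the following condition, isolated in \cite{KT}.

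\begin{condition}\label{cond}
Neither $\tilde\F(x^n)$ nor $L(f|x^n)$ depends on $x^n$.
\end{condition}

This excludes the natural codes, which quantize the model in the empirical metric. The $\epsilon$-risk validity of \cite{KT} permits a design-dependent penalty, provided it dominates a design-independent code on a typical set. That property has to be verified anew for each model and each family of distributions. We take a different route. We keep (\ref{basic}) as it is, and compare the two losses directly.

\section{Main Results}\label{main}
\subsection{Comparison of Fixed and Random Design}
We measure a model by fixed design quantities only.

\begin{definition}[minimax risks]
For $K\subset\R^N$ and a standard normal vector $\xi$, let
\[
M(K):=\inf_{\hat v}\sup_{v\in K}\E\|\hat v(v+\xi)-v\|^2,\qquad
r(K):=\inf_{\hat v}\sup_{v\in K}\E\tn{\hat v(v+\xi)-v}{1}^2,\qquad
H(K):=\max_T r(K_T).
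\]
When $K=\{(f(x_i)/\sigma)_{i\le n}:f\in\F\}$, we write $M(x^n)$, $r(x^n)$ and $H(x^n)$. Finally,
\[
D_n=D_n(\F):=1+\E_{q_*}H(x^n).
\]
\end{definition}

Thus $\sigma^2M(x^n)/n$ is the ordinary minimax mean square error at the design $x^n$. For a linear space of dimension $k$, we have $D_n\le k+1$.

\begin{theorem}[comparison]\label{thm1}
Let $\F$ be convex, and let $q_*$ and $f_*$ be arbitrary. For $\tau\ge\sigma$ and $\eta\in(0,1]$, put
\[
W:=n\sup_{f\in\F}\Bigl(|\Delta_\tau(f)-\hat\Delta_\tau(f)|-\eta\min\{\Delta_\tau(f),\hat\Delta_\tau(f)\}\Bigr)_+ .
\]
Then
\begin{equation}\label{mainbound}
\E\exp(c\eta^5W)\le\exp(D_n),\qquad\text{and}\qquad D_n\le C\bigl(1+\E M(x^n)\bigr).
\end{equation}
\end{theorem}

In particular, for $u\ge0$, with probability at least $1-e^{-u}$ every $f\in\F$ satisfies
\[
\Delta_\tau(f)\le(1+\eta)\hat\Delta_\tau(f)+\frac{C}{\eta^5}\cdot\frac{1+\E M(x^n)+u}{n},
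\]
as well as the same inequality with $\Delta_\tau$ and $\hat\Delta_\tau$ exchanged. The responses do not appear in Theorem \ref{thm1}. Hence it can be used under any noise distribution, with $\sigma$ as a free parameter.

The theorem rests on three lemmas about convex sets.

\begin{definition}[packing property]
Let $d\ge1$. A set $K\subset\R^N$ has property $P(d)$ if the following holds for every $T$. Any subset of $K_T$ whose distinct points satisfy $\|v-v'\|\le4\sqrt d$ and $\tn{v-v'}{1}>\sqrt d$ has at most $e^{18d}$ elements.
\end{definition}

\begin{lemma}\label{lemP}
A convex set $K$ has property $P(d)$ with $d=8H(K)+1$, and also with $d=64(8M(K)+1)$.
\end{lemma}

\begin{lemma}[covering of a clipped convex set]\label{lemclip}
Let $K\subset\R^N$ be convex with property $P(d)$. For every $z\in\R^N$ and $t\ge d$, the set
\[
\mathcal C_t:=\{[v-z]: v\in K,\ \tn{v-z}{1}^2\le t\}
\]
has a subset of at most $e^{\Psi(t)}$ points that approximates each point of $\mathcal C_t$ within squared Euclidean distance $\Psi(t)$. Here
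\[
\Psi(t):=C\sqrt{dt}\,\log(et/d).
\]
\end{lemma}

\begin{lemma}\label{lemconv}
If a convex set $K$ has property $P(d)$, then $H(K)\le Cd$.
\end{lemma}

Lemma \ref{lemclip} is the main step. Property $P(d)$ concerns Euclidean balls only. In contrast, a vector $v-z$ that contributes to $\mathcal C_t$ may have $t$ coordinates of arbitrary size at arbitrary positions. Naming those positions would cost about $t\log(N/t)$ nats. The lemma gives a cost that is free of $N$ and is $o(t)$ as $t/d\to\infty$.

\subsection{Extension of BC Theory to Design-Dependent Codes}
To cover model selection, let $\F$ be a countable union of convex models $\F_k$. Choose numbers $c_k$ with $\sum_ke^{-c_k}\le1$, and put
\[
\Gamma(f):=\inf\{D_n(\F_k)+c_k: f\in\F_k\}.
\]
The decomposition is used only in the analysis, and it may depend on $q_*$. For one convex model, we take $\Gamma=D_n$.

\begin{theorem}[risk and regret bounds]\label{thm2}
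Let $\hat f\in\F$ satisfy (\ref{basic}). For every $q_*$ and $\eta\in(0,1]$,
\[
\E\,a_\lambda(\hat f)\le(1+\eta)\frac{\E\,\Reg}{n}+\frac{C\,\E\,\Gamma(\hat f)}{(1-\lambda)\eta^5n}.
\]
For every $u\ge0$, with probability at least $1-2e^{-u}$,
\[
a_\lambda(\hat f)\le(1+\eta)\frac{\Reg+u/\beta}{n}+\frac{C(\Gamma(\hat f)+u)}{(1-\lambda)\eta^5n}.
\]
\end{theorem}

Neither Condition \ref{cond} nor a typical set is used, and the expectation is unconditional. The additional term has a coding interpretation. For any two-stage code as in Section \ref{bc}, (\ref{basic}) gives $M(x^n)\le(2/\lambda)\sup_{f_*\in\F}\E[\Reg|x^n]$. Therefore, on a convex model,
\[
D_n\le C\Bigl(1+\frac1\lambda\,\E_{q_*}\sup_{f_*\in\F}\E[\Reg|x^n]\Bigr).
\]
A code that compresses $y^n$ given $x^n$ well over the whole model thus always generalizes.

If $|f_*|\le B$, we also obtain a bound in Kullback--Leibler (KL) divergence for $\hat f$ clipped to $[-B,B]$. With $\tau=\max\{\sigma,2B\}$, that divergence is at most $\tau^2\Delta_\tau(\hat f)/(2\sigma^2)$. By (\ref{union}) below and (\ref{basic}), its expectation is at most
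\[
(1+\eta)\frac{\E\,\Reg}{\lambda n}+\frac{C(1+B^2/\sigma^2)\,\E\,\Gamma(\hat f)}{\eta^5n}.
\]

\subsection{Equivalence of Minimax Risks}
Consider the three minimax risks
\[
R^{\rm fix}_n:=\sup_{x^n}\frac{r(x^n)}n,\qquad
R^{\rm known}_n:=\sup_{q_*}\inf_{\hat f}\sup_{f_*\in\F}\E\Delta_\sigma(\hat f),\qquad
R^{\rm free}_n:=\inf_{\hat f\in\F}\sup_{q_*}\sup_{f_*\in\F}\E\Delta_\sigma(\hat f).
\]
In the second, the estimator knows $q_*$ and may be any function. In the third, it does not know $q_*$ and must lie in the model.

\begin{theorem}[equivalence]\label{thm3}
For every convex model and every $n$, the three numbers
\[
R^{\rm fix}_n+\frac1n,\qquad R^{\rm known}_n+\frac1n,\qquad R^{\rm free}_n+\frac1n
\]
are within absolute constant factors of each other.
\end{theorem}

By (\ref{hell}), the same holds for the squared Hellinger distance. In the worst case over covariate distributions, predicting is therefore as hard as denoising, and knowledge of $q_*$ does not improve the rate. This supports the convention of ignoring the description length of $x^n$ in supervised MDL.

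\subsection{Risk Bound of Lasso with Non-Gaussian Features}
Let $f_\theta(x)=x^T\theta$ on $\R^p$, $w_j^2:=n^{-1}\sum_ix_{ij}^2$ and $\|\theta\|_{w,1}:=\sum_jw_j|\theta_j|$. The penalty $\mu_1\|\theta\|_{w,1}+\mu_2$ is risk valid at every fixed design if $\mu_1\ge\sqrt{2n\log(4p)/(\beta\sigma^2)}$ and $\mu_2\ge(\log2)/\beta$ \cite{CB,KT}. Hence lasso with column normalization satisfies (\ref{basic}).

\begin{corollary}\label{cor}
Let $\omega_1,\dots,\omega_p$ be positive constants with $\kappa:=\E\max_jw_j/\omega_j\in(0,\infty)$. Then this lasso satisfies Theorem \ref{thm2} with
\[
\Gamma(f_\theta)\le3+4\kappa\sigma^{-1}\sqrt{2n\log(2p)}\,\|\theta\|_{\omega,1}.
\]
\end{corollary}

If $\kappa$ is bounded and each $w_j$ is at least a constant times $\omega_j$, this term is at most of the order of the penalty. No other property of the features is used.

\section{Proofs of Theorems, Lemmas and Corollary}\label{proofs}
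We first deduce the theorems and the corollary from the lemmas. The proofs of the lemmas do not use the theorems.

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
The second inequality in (\ref{mainbound}) follows from Lemmas \ref{lemP} and \ref{lemconv}. We prove the first in three steps.

\emph{Step 1: concentration of $H$.} The function $H$ is symmetric in the design points, and it does not decrease when a point is added. It is at most the number of points. It is subadditive, since two parts of a design can be estimated separately. Hence, for any designs $x^n,s^n,\tilde s^n$,
\[
H(x^n)\le H(s^n)+H(\tilde s^n)+\#\{i:x_i\notin\{s_i,\tilde s_i\}\}.
\]
The set $\{H\le2\E H\}$ has probability at least $1/2$. Talagrand's inequality (Lemma \ref{tal} in the Appendix) gives
\begin{equation}\label{conc}
\E\,2^{H(x^n)}\le4\cdot2^{4\E H(x^n)}.
\end{equation}

\emph{Step 2: a fixed double sample.} Let $x_{n+1},\dots,x_{2n}$ be a second independent sample, and fix $x^{2n}$. Put $K:=\{(f(x_i)/\tau)_{i\le2n}:f\in\F\}$ and $z:=(f_*(x_i)/\tau)_{i\le2n}$. By convexity and $\tau\ge\sigma$, $K$ lies in a translate of the set that defines $H(x^{2n})$. Thus $K$ has property $P(d)$ with some $d\le8H(x^{2n})+1$.

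Let $\delta:=\eta/(2+\eta)$, and let $e_1,\dots,e_n$ be independent random signs. Define
\[
Q(g):=\sum_{i=1}^ne_i(g_i^2-g_{n+i}^2),\qquad
S:=\sup_{v\in K}\bigl(|Q([v-z])|-\delta\|[v-z]\|^2\bigr)_+ .
\]
For $u\ge0$, put $t_j:=2^jC_1\delta^{-5}(d+u)$ for $j\ge0$. Since $\Psi(t)\le C(d/t)^{2/5}t$, a large absolute constant $C_1$ ensures
\[
\Psi(t_j)\le\delta^2t_j/64\quad\text{for all }j,\qquad \sum_j2e^{-\delta^2t_j/64}\le e^{-u}.
\]
Let $\mathcal G_j\subset\mathcal C_{t_j}$ be given by Lemma \ref{lemclip}. For $g\in\mathcal G_j$, we have $\sum_i(g_i^2-g_{n+i}^2)^2\le t_j$. Hoeffding's inequality gives $\Pr(|Q(g)|>\delta t_j/4)\le2e^{-\delta^2t_j/32}$. With probability at least $1-e^{-u}$, therefore, $|Q(g)|\le\delta t_j/4$ for all $j$ and all $g\in\mathcal G_j$.

On this event, take $h=[v-z]$ and the least $j$ with $\|h\|^2\le t_j$. Then $t_j\le t_0+2\|h\|^2$. The nearest $g\in\mathcal G_j$ satisfies
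\[
|Q(h)-Q(g)|\le\|h-g\|\,\|h+g\|\le2\sqrt{t_j\Psi(t_j)}\le\delta t_j/4 .
\]
Hence $|Q(h)|\le\delta t_j/2\le\delta\|h\|^2+t_0$, and $S\le t_0$. We have shown that, given $x^{2n}$, the variable $\delta^5S/C_1-d$ is stochastically dominated by a standard exponential variable.

\emph{Step 3: symmetrization.} By Step 2, subadditivity and (\ref{conc}),
\[
\E\exp\Bigl(\frac{\delta^5S}{16C_1}\Bigr)\le\frac{16}{15}\E e^{d/16}\le2\,\E2^{H(x^{2n})}\le32\cdot2^{8\E H(x^n)}\le e^{6D_n}.
\]
Exchanging $x_i$ and $x_{n+i}$ preserves the law of the double sample. Thus $S$ has the same law as the variable $S_1$ obtained by setting all $e_i=1$. Jensen's inequality gives
\[
\E[S_1|x^n]\ge n\sup_f\bigl(|\Delta_\tau(f)-\hat\Delta_\tau(f)|-\delta(\Delta_\tau(f)+\hat\Delta_\tau(f))\bigr)_+=\frac{2W}{2+\eta}.
\]
Two more uses of Jensen's inequality, for the exponential and for the power $1/6$, complete the proof.
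\end{proof}

\subsection{Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}
\begin{proof}[Proof of Theorem \ref{thm2}]
Let $W_k$ be the variable $W$ for $\F_k$, and put $Z:=\sup_k\{c\eta^5W_k-D_n(\F_k)-c_k\}$. Theorem \ref{thm1} gives $\E e^Z\le1$. For every $f\in\F$,
\begin{equation}\label{union}
n\Delta_\tau(f)\le(1+\eta)n\hat\Delta_\tau(f)+\frac{\Gamma(f)+Z}{c\eta^5}.
\end{equation}
Choose $\tau^2=2\sigma^2/(\lambda(1-\lambda))$. Then
\[
(1-\lambda)a_\lambda(f)=\E_{q_*}\bigl(1-e^{-(f-f_*)^2/\tau^2}\bigr)\le\Delta_\tau(f),\qquad
n\hat\Delta_\tau(f)\le(1-\lambda)d^n_\lambda(f|x^n).
\]
Put $Z':=\beta(d^n_\lambda(\hat f|x^n)-\Reg)$, so that $\E e^{Z'}\le1$. Each of $Z$ and $Z'$ has nonpositive mean, and exceeds $u$ with probability at most $e^{-u}$. Substituting $f=\hat f$ in (\ref{union}) gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Consider least squares over $\{\|\theta\|_{\omega,1}\le R\}$ on any part of the design. In units of $\sigma$, it satisfies $\|\hat v-v\|^2\le2\langle\xi,\hat v-v\rangle$. The usual bound on the expected maximum of $2p$ Gaussian variables gives
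\[
H(x^n)\le2R\sigma^{-1}\sqrt{2n\log(2p)}\,\max_jw_j/\omega_j .
\]
For $k\ge1$, let $\F_k$ be the ball for which the right side has expectation $k$, and let $c_k=k$. Then $D_n(\F_k)+c_k\le1+2k$. It remains to take the least $k$ whose ball contains $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
We may assume $\sigma=1$. Put $H^*:=\sup_{x^n}H(x^n)\le n$. We compare each of the three numbers with $(H^*+1)/n$.

Clearly $nR^{\rm fix}_n\le H^*$ and $R^{\rm known}_n\le R^{\rm free}_n$. At each design, take an estimator $\hat v$ with truncated risk at most $H^*+1$. Choose $\hat f\in\F$ whose values minimize the $\tn{\cdot}{1}$-distance to $\hat v$, up to an additive $1$. The triangle inequality gives $n\E\hat\Delta_1(\hat f)\le8H^*+10$. Theorem \ref{thm1} now yields $nR_n^{\rm free}\le C(H^*+1)$.

For the lower bounds, let $C_2$ be the constant of Lemma \ref{lemconv}. We may assume that $d:=H^*/(2C_2)\ge1$. By that lemma, $P(d)$ fails at some design. Hence there are points $x_1,\dots,x_m$ with $m\le n$, and a finite family of more than $e^{18d}$ members of $\F$, whose value vectors satisfy $\|v-v'\|^2\le16d$ and $\tn{v-v'}1^2>d$. Shrink this family towards one of its members by the factor $\sqrt{m/(2n)}$. It stays in $\F$.

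Consider two experiments. In the first, $q_*$ is uniform on the list $x_1,\dots,x_m$. In the second, the design is fixed, has $n$ points, and repeats each $x_i$ either $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times. In both, the expected multiplicities lie in $[n/(2m),2n/m]$. Thus any two members have KL divergence at most $8d$, and $n$ times their truncated squared distance exceeds $d/4$. By Fano's inequality, every decoder errs with probability at least $1-(8d+\log2)/(18d)\ge1/2$. An error of the nearest-member decoder forces a loss of at least $d/(16n)$. Therefore $R_n^{\rm known}$ and $R_n^{\rm fix}$ are both at least $d/(32n)$.
\end{proof}

\subsection{Proof of Lemma \ref{lemP}}
The first claim is the standard use of Fano's inequality \cite{YB,Neykov}. The second adapts the counting in Ruzsa's covering lemma \cite[Ch.~2]{TV}.

\begin{proof}
Suppose that $P(d)$ fails on $T$. The offending points have pairwise KL divergence at most $8d$. As above, every decoder errs with probability at least $1/2$. Hence $r(K_T)\ge d/8$, which proves the first claim.

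Put $m:=8M(K)+1$. The same argument, with Euclidean loss, shows the following for $\rho=\sqrt m$. A subset of $K$ with diameter at most $4\rho$, whose points are more than $\rho$ apart, has at most $e^{18m}$ elements. Shrinking towards a point of the subset extends this to all $\rho\ge\sqrt m$. For such $\rho$, the part of $K$ in any ball of radius $2\rho$ is therefore covered by $e^{18m}$ balls of radius $\rho$.

Let $d:=64m$. Take a finite subset of $K_T$ as in the definition of $P(d)$, and lift it to a set $\mathcal S\subset K$ of the same size. Let $Q$ be the convex hull of $\mathcal S$. Then $Q_T$ has diameter at most $4\sqrt d$. Let $\mathcal N$ be a maximal subset of the compact set $Q$ whose points are more than $5\sqrt d$ apart. Consider the points
\[
0.9\,v+0.1\,v'\in Q,\qquad v\in\mathcal S,\ v'\in\mathcal N .
\]
Two of them with different $v$ are more than $0.9\sqrt d-0.4\sqrt d=\sqrt d/2$ apart on the coordinates $T$. Two with the same $v$ and different $v'$ are also more than $\sqrt d/2$ apart.

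On the other hand, $Q$ is covered by $|\mathcal N|$ balls of radius $5\sqrt d$. Halving five times, it is covered by $|\mathcal N|e^{90m}$ balls of radius $5\sqrt d/32\ge\sqrt m$. Each of these contains at most one of the above points. Hence $|\mathcal S|\,|\mathcal N|\le|\mathcal N|e^{90m}$, and $|\mathcal S|\le e^{18d}$.
\end{proof}

\subsection{Rounding on a Small Set of Coordinates}
The next lemma handles unbounded coordinates once they are known to lie in a small set.

\begin{lemma}\label{lemround}
Let $K$ be convex with property $P(d)$. Let $I$ be a set of coordinates, $z\in\R^I$, $b\ge1$ and $\epsilon\in(0,1/2]$. Then $\{[(v-z)/b]:v\in K_I\}$ has a cover of squared Euclidean radius $\epsilon|I|$ whose log-cardinality is at most $C(d/\epsilon)\log(1/\epsilon)$.
\end{lemma}

\begin{proof}
By Lemma \ref{mv} in the Appendix, it suffices to show that a $\gamma$-shattered set $T\subset I$, with $\gamma\le1$, has size $s\le48d/\gamma^2$.

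The inequalities that define shattering remain true when the clipping is removed. Thus there is a cube of side $b\gamma\ge\gamma$ such that $K_T$ meets the outward orthant at each vertex. The convex hull of $2^s$ such points contains the cube. Indeed, for any linear functional, the point in the orthant of its signs has a value at least as large as every point of the cube.

Suppose that $s>48d/\gamma^2$. Then $K_T$ contains a cube of side $\sqrt{16d/s}\le1$, whose diameter is $4\sqrt d$. A Hamming ball of radius $s/16$ contains a fraction at most $e^{-49s/128}$ of the vertices, by Hoeffding's inequality. We can therefore choose at least $e^{49s/128}>e^{18d}$ vertices at Hamming distances greater than $s/16$. They satisfy $\tn{v-v'}1^2>d$, contrary to $P(d)$.
\end{proof}

\subsection{Proof of Lemma \ref{lemclip}}
We construct a randomized code for a random point of $\mathcal C_t$. The code first locates the large coordinates of many independent points together. It then halves the group repeatedly.

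\begin{proof}
Let $\mathcal V$ be any nonempty finite set of points $v\in K$ with $\tn{v-z}1^2\le t$. Translate $K$ and $z$ so that $0\in\mathcal V$. Then $\tn v1^2\le s:=4t$ on $\mathcal V$. Let $V_1,V_2,\dots$ be independent and uniform on $\mathcal V$. We shall construct a random vector $\hat G$ with
\begin{equation}\label{rd}
I(V_1;\hat G)\le\Psi_0,\qquad\E\|[V_1-z]-\hat G\|^2\le\Psi_0,\qquad\Psi_0:=C\sqrt{ds}\log(es/d),
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information.

This suffices. Suppose that the vectors $[v-z]$, $v\in\mathcal V$, are at squared distances greater than $8\Psi_0$. By Markov's inequality, $\hat G$ then identifies $V_1$ with probability at least $1/2$. Fano's inequality gives $\log|\mathcal V|\le2(\Psi_0+\log2)$. A maximal separated subset of $\mathcal C_t$ is thus the required cover.

\emph{Step 1: messages and their costs.} The encoder sends a sequence of messages. Each has a reference distribution that depends only on what the decoder already knows. Its \emph{cost} is the KL divergence from this reference of its conditional law, given the encoder's data and the earlier messages. By the chain rule, the conditional mutual information between the data and the messages is at most the expected total cost. Given $\epsilon\in(0,1/2]$, we use three kinds of messages.
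\begin{itemize}
\item \emph{Choosing} from a finite list known to the decoder costs the logarithm of its length.
\item \emph{Listing} a subset $J$ of a known set $I$ costs at most $|J|\log(1/\epsilon)+2\epsilon|I|$. The reference includes each element of $I$ independently with probability $\epsilon$.
\item \emph{Erasing} a subset $J$ of a known set $T$ means sending $J\cup(R\cap T)$. Here $R$ is a fresh random set that includes each coordinate independently with probability $\epsilon$. With the law of $R\cap T$ as reference, the cost is exactly $|J|\log(1/\epsilon)$. All coordinates sent are called erased and are removed from $T$. Those in $J$ are called deliberately erased.
\end{itemize}
The cost of erasing does not depend on $|T|$.

\emph{Step 2: peeling.} For $a\ge1$, shrinking by the factor $1/a$ and using $P(d)$ gives the following. The part of $K_T$ in a Euclidean ball of radius $2a\sqrt d$ is covered by $e^{18d}$ balls of radius $a\sqrt d$ for $\tn\cdot a$.

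Suppose that the encoder holds $v\in K$, and the decoder knows a set $T$ and an integer $j\ge0$ with $\|v_T\|\le2^{j+1}\sqrt d$. Start with $G=0$, and perform one round for each $a=2^j,2^{j-1},\dots,1$. At the start of a round, $\|(v-G)_T\|\le2a\sqrt d$. The encoder chooses a new $G$ from the above cover, with $\tn{(v-G)_T}a\le a\sqrt d$. It then erases $\{i\in T:|v_i-G_i|>a\}$, which has at most $d$ elements. On the reduced set $T$ we have $\|(v-G)_T\|\le a\sqrt d$, so the next round can begin.

We call this procedure \emph{peeling}. Each round costs at most $18d+d\log(1/\epsilon)$. On the final set $T$,
\begin{equation}\label{peel}
\|(v-G)_T\|^2\le d,\qquad |v_i-G_i|\le1\quad(i\in T).
\end{equation}

\emph{Step 3: halving the group.} For each power of two $k$, put
\[
\epsilon_k:=\frac12\sqrt{\frac d{ks}},\qquad\Lambda_k:=\log\frac{eks}d,\qquad A_k:=\frac{6k^2s}d .
\]
Note that $\log(1/\epsilon_k)\le\Lambda_k\le2\sqrt{ks/d}$. We construct random pairs $\Sigma_k=(U_k,E_k)$ of coordinate sets, where $E_k$ consists of the coordinates erased so far, such that
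\begin{equation}\label{inv}
|U_k|\le ks,\qquad\max_{l\le k}|V_{l,i}|\le A_k\quad\text{for all }i\notin U_k\cup E_k .
\end{equation}
We begin at a power of two $k_0$ with $k_0s\ge N$. There we let $U_{k_0}$ contain all coordinates, and $E_{k_0}=\emptyset$.

Suppose that $\Sigma_{2k}$ has been constructed and is known to the decoder. Put $\pi_i:=\E\bigl([V_{1,i}]^2\bigr)$, so that $\sum_i\pi_i\le s$. Define
\[
I:=U_{2k}\cup\{i:\pi_i\ge1/k\},\qquad T:=(I\cup E_{2k})^c .
\]
Then $|I|\le3ks$. Draw fresh independent variables $\zeta_1,\dots,\zeta_k$, uniform on $[0,1]$, and put
\[
\bar V:=\frac1k\sum_{l\le k}\zeta_lV_l .
\]
Since $K$ is convex and contains $0$, we have $\bar V\in K$. Consider the nested sets
\[
B^+:=\{i:\max_{l\le k}|V_{l,i}|>1\},\qquad B:=\{i:\max_{l\le k}|V_{l,i}|>A_k\},\qquad B^0:=\{i\in B:|\bar V_i|\le3\}.
\]
We have $|B^+|\le ks$, and $|\bar V_i|\le1$ outside $B^+$. For $i\in B$, condition on everything except one $\zeta_l$ with $|V_{l,i}|>A_k$. This shows that $i\in B^0$ with probability at most $6k/A_k$. Hence $\E|B^0|\le d$. The encoder now sends the following, with $\epsilon=\epsilon_k$.

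On $I$, it chooses $g$ from the cover of Lemma \ref{lemround} with $\|[\bar V_I/3]-g\|^2\le\epsilon_k|I|$. Put $P:=\{i\in I:|g_i|>2/3\}$. It then lists
\[
J:=(P\setminus B^+)\cup((B\cap I)\setminus P).
\]
Every $i\in J\setminus B^0$ has $|[\bar V_i/3]-g_i|\ge1/3$. Thus $|J|\le9\epsilon_k|I|+|B^0|$. The symmetric difference $P\triangle J$ contains $B\cap I$ and is contained in $B^+$.

On $T$, (\ref{inv}) gives $\|\bar V_T\|\le A_{2k}\sqrt s$. The encoder peels $\bar V$ in a deterministic number of rounds, at most $C\Lambda_k$. It then erases what remains of $B^0$ in $T$. Let $P'$ be the set of surviving coordinates with $|G_i|>2$. By (\ref{peel}), $P'$ contains every surviving coordinate of $B$, and $P'\subset B^+$.

Put $U_k:=(P\triangle J)\cup P'$, and obtain $E_k$ by adding the newly erased coordinates to $E_{2k}$. Then $U_k\subset B^+$ and $B\subset U_k\cup E_k$, which proves (\ref{inv}). The pair $\Sigma_k$ is a function of $\Sigma_{2k}$ and the messages. By induction, the joint law of $V_1,\dots,V_k$, $\Sigma_k$ and the deliberately erased sets of this step is invariant under permutations of $V_1,\dots,V_k$.

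\emph{Step 4: information.} The expected cost of Step 3 is at most
\[
C\Bigl(\frac d{\epsilon_k}\Lambda_k+(\epsilon_kks+d)\Lambda_k+d\Lambda_k^2\Bigr)\le C\sqrt{dks}\,\Lambda_k .
\]
Put $\iota_k:=I(V_1,\dots,V_k;\Sigma_k)$. The two halves of $V_1,\dots,V_{2k}$ are independent, so their mutual informations with $\Sigma_{2k}$ sum to at most $\iota_{2k}$. They are equal by symmetry. Therefore
\[
\iota_k\le\tfrac12\iota_{2k}+C\sqrt{dks}\,\Lambda_k .
\]
Since $\iota_{k_0}=0$, we obtain
\begin{equation}\label{series}
\iota_1\le C\sum_{k=1,2,4,\dots}\sqrt{ds/k}\,\Lambda_k\le C\sqrt{ds}\,\Lambda_1 .
\end{equation}

\emph{Step 5: loss by erasure.} We bound $\E\sum_{i\in E_1}[V_{1,i}]^2$. The random sets $R$ are independent of $V_1$. Those used in the step from $2k$ to $k$ contribute at most $C\Lambda_k\epsilon_ks$.

Let $J_k$ be the set deliberately erased in that step. Then $\E|J_k|\le Cd\Lambda_k$, and $\pi_i<1/k$ on $J_k$. Put $Z_i:=\sum_{l\le k}[V_{l,i}]^2$. If $\pi_i<1/k$, then $\E Z_i^2\le k\pi_i+k^2\pi_i^2\le2k\pi_i$. Symmetry and the Cauchy--Schwarz inequality give
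\[
\E\sum_{i\in J_k}[V_{1,i}]^2=\frac1k\E\sum_{i\in J_k}Z_i\le\frac1k\sqrt{\E|J_k|\cdot2ks}\le C\sqrt{ds/k}\,\Lambda_k .
\]
Summing as in (\ref{series}), we get
\begin{equation}\label{erased}
\E\sum_{i\in E_1}[V_{1,i}]^2\le C\sqrt{ds}\,\Lambda_1 .
\end{equation}

\emph{Step 6: the last messages.} Given $\Sigma_1$, use $\epsilon=\epsilon_1$. On $U_1$, send an approximation of $[V_1-z]$ from Lemma \ref{lemround}, and let $\hat G$ equal it there. Its squared error is at most $\epsilon_1s$.

On $(U_1\cup E_1)^c$, the vector $V_1$ has norm at most $A_1\sqrt s$. Peel it, and put $\hat G_i:=[G_i-z_i]$ on the surviving coordinates. Their squared error is at most $d$ by (\ref{peel}).

On all other coordinates, put $\hat G_i:=[-z_i]$. Each has squared error at most $4[V_{1,i}]^2$. Those in $E_1$ are controlled by (\ref{erased}). Those erased in the last peeling contribute at most $C\Lambda_1(d+\epsilon_1s)$ in expectation. Finally, the messages of this step cost at most $C\sqrt{ds}\,\Lambda_1$. Together with (\ref{series}), this proves (\ref{rd}).
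\end{proof}

\subsection{Some Remarks on the Proof of Lemma \ref{lemclip}}
For a single vector, narrowing $N$ coordinates down to about $t$ takes about $\log(N/t)$ halvings. Paying the complexity of $K$ at each one gives a logarithmic factor. Convexity removes it. The average $\bar V$ is one point of $K$, yet it reveals the very large coordinates of $k$ points, so they share the cost of describing it. The price is the higher threshold $A_k$, which enters only through its logarithm.

Averaging random points of a convex set goes back to Maurey \cite{Pisier}. The sets $U_k$ play the role of containers, as in \cite{KW}. If $K-z$ lies in $[-1,1]^N$, clipping does nothing, and the lemma is elementary. The passage from a covering bound to Theorem \ref{thm1} is a localized form of classical symmetrization \cite[Ch.~11]{GKKW}. The use of Talagrand's inequality for subadditive functions is taken from \cite{Sch}.

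\subsection{Proof of Lemma \ref{lemconv}}
We show that an estimator whose risk is much larger than $d$ can be improved. The last step is Barron's complexity regularization \cite{Barron}.

\begin{proof}
Every $K_T$ has property $P(d)$, so it suffices to bound $r:=r(K)\le N$. Let $v\in K$ be the true point and $Y=v+\xi$. Draw independent vectors $\zeta_0,\zeta_1,\zeta_2\sim N(0,3I)$ with average $\bar\zeta$. Then the three vectors $Y_l:=Y+\zeta_l-\bar\zeta$ are independent with law $N(v,3I)$.

Shrink $Y_0$ towards a fixed point of $K$ by the factor $1/\sqrt3$, apply a nearly minimax estimator, and undo the shrinking. This gives a vector $z$ with $\E\tn{v-z}1^2\le3r+1$.

Next, we build a countable list of candidates from $z$ and $Y_1$. For $j\ge0$, put
\[
t_j:=2^jd,\qquad b_j:=(t_j/d)^{1/8},\qquad\epsilon_j:=\tfrac12(d/t_j)^{1/2}.
\]
Take any $g$ in the cover of $\mathcal C_{t_j}$ from Lemma \ref{lemclip}. The set $I:=\{i:|g_i|>1/2\}$ has at most $4t_j$ elements. Take any $g'$ in the cover of Lemma \ref{lemround} for $I$, $(Y_1)_I$, $b_j$ and $\epsilon_j$. The candidate $w$ equals $z+g$ outside $I$ and $Y_1+b_jg'$ on $I$. Describing $j$, $g$ and $g'$ in turn gives lengths $L(w)\le Ct_j^{3/4}d^{1/4}$ with $\sum_we^{-L(w)}\le1$.

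Let $j$ be least with $\tn{v-z}1^2\le t_j$, so that $\E t_j\le d+6r+2$. Let $w^*$ be the candidate whose $g$ and $g'$ approximate the clipped vectors of $v$. For $i\notin I$, we have $\min\{(v_i-w_i^*)^2,1\}\le4([v_i-z_i]-g_i)^2$. Hence
\[
\tn{v-w^*}1^2\le4\Psi(t_j)+b_j^2\epsilon_j|I|+\#\{i\in I:|v_i-Y_{1,i}|>b_j\}.
\]
Here $j$ and $I$ do not depend on $Y_1$. Given $z$, the last term thus has mean at most $3|I|/b_j^2$. By Jensen's inequality,
\begin{equation}\label{cand}
\E\bigl(\tn{v-w^*}1^2+L(w^*)\bigr)\le C\,\E t_j^{3/4}d^{1/4}\le C(r+d)^{3/4}d^{1/4}.
\end{equation}

Finally, we select a candidate by $Y_2$. Condition on the list, and put
\[
\Phi(w):=\sum_i\bigl(e^{-(Y_{2,i}-v_i)^2/2}-e^{-(Y_{2,i}-w_i)^2/2}\bigr).
\]
The $i$th term has mean $\frac12(1-e^{-(w_i-v_i)^2/8})$, and its absolute value is at most $\min\{|w_i-v_i|,1\}$. By (\ref{hell}), $\E\Phi(w)$ lies between $\tn{w-v}1^2/20$ and $\tn{w-v}1^2/2$. Hoeffding's lemma gives $\E e^{-\Phi(w)/20}\le\exp(-\tn{w-v}1^2/800)$. Consequently,
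\[
\E\sum_w\exp\bigl\{\tn{w-v}1^2/800-\Phi(w)/20-L(w)\bigr\}\le1 .
\]
Let $\hat w$ minimize $\Phi(w)/20+L(w)$ up to an additive $1$. This does not require knowledge of $v$. Jensen's inequality yields
\[
\E\tn{\hat w-v}1^2/800\le\E\bigl(\Phi(\hat w)/20+L(\hat w)\bigr)\le\tn{w^*-v}1^2/40+L(w^*)+1 .
\]
Averaging over the list and using (\ref{cand}), we obtain $r\le C(r+d)^{3/4}d^{1/4}$. Since $r$ is finite, $r\le Cd$.
\end{proof}

\section{Counterexamples}\label{examples}
Three examples show the limits of the results. In each, $\sigma=1$ and $f_*=0$.

\emph{The additional term in Theorem \ref{thm2} is needed.} Let $\mathcal X=\{0,1,\dots,k\}$ with $1\le k\le n$, and give each nonzero point mass $1/(2n)$. Let $\F$ consist of all functions, so that $D_n\le k+2$. Let $\tilde\F(x^n)$ consist of the single function that is $0$ on the sample and $1$ elsewhere, with $L=0$. The redundancy is zero. Each nonzero point is unobserved with probability at least $1/2$, so $\E\Delta_1(\hat f)\ge k/(4n)$. The order $D_n/n$ therefore cannot be improved in general.

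\emph{Convexity is needed.} Let $q_*$ be uniform on $2n$ points, and let $\F$ consist of all functions with values in $\{0,B\}$. As $B\to\infty$, we have $D_n\to1$ and $R^{\rm fix}_n\to0$. Yet the function that vanishes exactly on the sample has $\hat\Delta_1=0$ and $\Delta_1\ge1/2$. Moreover, $R_n^{\rm known}$ is bounded below by a positive absolute constant, because the unobserved values cannot be predicted.

\emph{Truncation is needed.} Let $\F=\{x\mapsto\theta x\}$, so that $D_n\le2$. Let $x=B$ with probability $1/(2n)$, and $x=1$ otherwise. With probability at least $1/2$, the function $f(x)=x$ has empirical mean square $1$. Its population mean square exceeds $B^2/(2n)$, which is arbitrarily large.

\section{Conclusion}\label{conclusion}
For convex models, the fixed design minimax risk controls the difference between in-sample and out-of-sample truncated error, under every covariate distribution. This frees BC theory from Condition \ref{cond}. It also shows that the worst-case fixed and random design problems have the same minimax rate. Our results assume independent and identically distributed covariates. We have not optimized the constants or the power $\eta^{-5}$, and the estimator in Theorem \ref{thm3} is not claimed to be computationally efficient. Dependent covariates and conditional models other than regression remain to be studied.

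\appendix[Two Known Inequalities]
A set $T$ of coordinates is $\gamma$-shattered by $A\subset\R^m$ if there is $h\in\R^T$ with the following property. For every $T'\subset T$, some $g\in A$ has $g_i\le h_i$ on $T'$ and $g_i\ge h_i+\gamma$ on $T\setminus T'$. Let $\mathrm{vc}(A,\gamma)$ be the largest size of such a set.

\begin{lemma}[Mendelson and Vershynin {\cite[Thm.~1]{MV}}]\label{mv}
For $A\subset[-1,1]^m$ and $\rho\in(0,1)$, the set $A$ is covered by at most $(2/\rho)^{C\,\mathrm{vc}(A,c\rho)}$ Euclidean balls of radius $\rho\sqrt m$.
\end{lemma}

\begin{lemma}[Talagrand {\cite[Thm.~3.1.1]{Tal}}]\label{tal}
Let $x^n$ have independent coordinates, and let $A\subset\mathcal X^n$ have positive probability. Put $\nu(x^n):=\min_{s^n,\tilde s^n\in A}\#\{i:x_i\notin\{s_i,\tilde s_i\}\}$. Then $\E\,2^{\nu(x^n)}\le\Pr(A)^{-2}$.
\end{lemma}

\end{document}
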